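# Singularities Inside Lindbladian Phases of Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onorati, Rouzé, Stilck França and Watson showed that local observables can be learned throughout a Lindbladian phase of matter, because rapid mixing makes them vary continuously with the generator. We ask which functions arise in this way when a single uniform field is swept through the phase. For steady state phases in $D$ dimensions, we prove that the possible magnetisation curves are, up to a constant factor, exactly the Gevrey functions of order $1+D$. If mixing holds from every initial state, the order improves to $1+D/2$, and in one dimension this is again exact: every Gevrey function of order $3/2$ occurs on a nearest-neighbour qubit chain. In particular, an order parameter can vanish for $x\le0$ and be positive for $x>0$, although the generator is linear in $x$, the steady state is unique, and the relaxation time stays bounded. These constructions use spatially varying static couplings. We also give a homogeneous chain whose perturbation series diverges at the fastest rate allowed. Finally, we show that samples from one half of a phase need not allow any prediction in the other half.

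## I. Introduction

There are two common ways to say that an open quantum system stays in one phase. The first is static: steady state expectation values depend analytically on the couplings in the thermodynamic limit, and a transition is a point where this fails [MBBC18]. The second, due to Coser and Pérez-García [CPG19], is dynamical: the states can be driven quickly into each other by local Lindbladians.

Following the work of Huang et al. on gapped ground states [HKT+22], Onorati et al. [ORSW23] proved that phases of the second kind can be learned efficiently. Their algorithm needs training data from all over the phase. One of their motivations, however, is to predict states that are hard to prepare. If observables were analytic, an easily accessible part of the phase would determine the rest.

The known regularity results stop short of this. Rapid mixing gives Lipschitz continuity [CLMPG15, ORSW23]. Harley and Christandl [HC26] obtain approximate analyticity for Gibbs and ground states, enough to extrapolate over distances $1/\mathrm{polylog}(1/\epsilon)$, and suggest Lindbladian phases as a further setting. Rakovszky, Gopalakrishnan and von Keyserlingk [RGvK24] argue that uniform relaxation gives full analyticity.

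Here we determine the exact regularity. It lies strictly between analytic and infinitely differentiable, and it depends on the dimension. Every function of this regularity occurs, including bump functions. A Lindbladian phase therefore contains no transition of finite order, but it can contain transitions of infinite order.

The upper bounds combine Lieb–Robinson bounds with an operator Lyapunov function for complex couplings. For the converses, we build one response curve with the worst possible singularity, and show that its translates generate all the others.

Section II gives the setting and Section III the results. Section IV outlines the proofs, Section V compares with earlier work, and Section VI lists open questions. Full proofs are in the Supplementary Material.

## II. Steady State Phases with One Parameter

We work on $\Lambda=\{1,\dots,L\}^D$, with $n=L^D$ finite-dimensional sites. A site may include an ancilla. All constants are independent of $n$.

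**Definition II.1 (Analytic Family).** An analytic family is a Lindbladian
$$\mathcal L(x)(\rho)=\sum_j\Big(-i[H_j(x),\rho]+L_j(x)\rho L_j(x)^\dagger-\tfrac12\{L_j(x)^\dagger L_j(x),\rho\}\Big),\qquad x\in[-1,1].$$
Each term has support of diameter at most $r_0$, and at most $J$ terms act on any site. The operators $H_j,L_j$ extend holomorphically to a fixed complex neighbourhood of $[-1,1]$, with norms at most $J$.

In all our examples $x$ multiplies a uniform on-site field, so $\mathcal L(x)$ is linearly parameterised.

**Condition II.2 (Local Rapid Mixing).** There are a reference state $\rho^*$, independent of $x$, and states $\rho_\infty(x)$ such that, for all $x$, $t\ge0$ and $A\subseteq\Lambda$,
$$\big\|\mathrm{tr}_{A^c}\big[e^{t\mathcal L(x)}(\rho^*)-\rho_\infty(x)\big]\big\|_1\le \mathrm{poly}(|A|)\,e^{-\gamma t}.\tag{1}$$

**Condition II.3 (Mixing from Every State).** Equation (1) holds with every initial state in place of $\rho^*$.

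Condition II.2 is the property of steady state phases on which [ORSW23] bases its learning theorem. There it is derived from two requirements. The first is that the states can be driven into each other, using fresh ancillas, with error $\mathrm{poly}(n)e^{-\gamma t}$. The second, the *compatibility condition*, is a local version of this bound for generators that use one parameter value inside a region and another outside.

Our examples meet all these requirements. We may give each site its own real parameter, $\mathbf x=(x_j)_j$. Then, for **every** state $\rho$ of the primary system,
$$\big\|\mathrm{tr}_{A^c}\big[e^{t\mathcal L(\mathbf x)}(\rho\otimes\omega_0)-\rho_1(\mathbf x)\otimes\omega_1\big]\big\|_1\le 10|A|\,e^{-t/2},\tag{2}$$
where $\omega_0,\omega_1$ are fixed product states of the ancillas. Taking $A=\Lambda$ gives the two-way driving, and taking $\mathbf x$ with two values gives compatibility. Without ancillas, (2) also gives Condition II.3.

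**Definition II.4 (Gevrey Class).** A real function on an interval belongs to $G^s$ if $\sup|f^{(k)}|\le C^{k+1}(k!)^s$ for some $C$ and all $k\ge0$.

The class $G^1$ consists of the analytic functions.

## III. Main Results

Let $O=\sum_iO_i$, where each $O_i$ has support of diameter at most $k_0$. Write $f_O(x)=\mathrm{tr}[O\rho_\infty(x)]$. The *magnetisation* $M_n(x)$ is $f_O(x)$ for $O=\frac1n\sum_jZ_j$.

**Theorem III.1 (Smoothness).** For an analytic family,
$$\sup_{x\in[-1,1]}|f_O^{(k)}(x)|\le C^{k+1}(k!)^s\sum_i\|O_i\|\qquad\text{for all }k\ge0,$$
with (a) $s=1+D$ under Condition II.2, and (b) $s=1+D/2$ under Condition II.3.

By Arzelà–Ascoli, any thermodynamic limit of $M_n$ lies in $G^s$.

### A. Every Such Curve Occurs

**Theorem III.2 (Steady State Phases).** Let $D\ge1$ and $0\ne f\in G^{1+D}[-1,1]$. There are $c>0$ and a linearly parameterised analytic family satisfying (2) such that $M_n\to cf$ uniformly. Each site has one primary qubit and a ten-dimensional ancilla.

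**Theorem III.3 (Unique Steady States).** Let $0\neq f\in G^{3/2}[-1,1]$. There are $c,g>0$ and a nearest-neighbour qubit chain without ancillas,
$$\mathcal L(x)=\mathcal L(0)-\tfrac{i}{2}gx\sum_j[X_j,\,\cdot\,],$$
satisfying (2), such that $M_n\to cf$ uniformly.

In both theorems the finite systems are restrictions of one infinite system, with a local boundary rule.

**Corollary III.4 (An Order Parameter Inside a Phase).** The limiting magnetisation can vanish on $[-1,0]$ and, for $x>0$, equal

- $c\,e^{-x^{-1/D}}$ in a $D$-dimensional steady state phase;
- $c\,e^{-x^{-2}}$ on a chain that mixes rapidly from every state.

Neither of the exponents $1/D$ and $2$ can be lowered.

*Proof.* The function $e^{-x^{-1/(s-1)}}\mathbf 1_{x>0}$ is in $G^s$ [Rod93]. Conversely, if $f\in G^s$ vanishes for $x\le0$, Taylor's theorem gives $|f(x)|\le\inf_kC^{k+1}(k!)^{s-1}x^k\le C'e^{-c'x^{-1/(s-1)}}$. ∎

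### B. A Homogeneous Example

The chain in Theorem III.3 is the following *parity chain*. For $j<n$, the channel $\Phi_j$ measures $Z_j,Z_{j+1}$, with outcomes $\zeta_j,\zeta_{j+1}$. It then draws a random sign $\epsilon$ of mean $\lambda_j\in\{\pm\frac12\}$ and prepares the two qubits with $Z$-values
$$(\epsilon,\ \epsilon\,\zeta_j\zeta_{j+1}).$$
The boundary channel $\Phi_n$ resets qubit $n$ to a random sign of mean $\lambda_n$. The generator is
$$\mathcal L=\sum_{j=1}^n(\Phi_j-\mathrm{id})-\tfrac i2\sum_{j=1}^nh_j[X_j,\,\cdot\,].\tag{3}$$

**Theorem III.5 (Divergent Perturbation Series).** The chain (3) satisfies (2) for all real $h_j$. For $h_j=h$ and $\lambda_j=\frac12$, the magnetisation has a smooth limit $m(h)$, and
$$c^{k+1}(3k)!\le|m^{(2k)}(0)|\le C^{k+1}(3k)!\,.$$
In particular, its Taylor series at $h=0$ has zero radius of convergence.

### C. Learning from Part of a Phase

By Corollary III.4, exact knowledge of a magnetisation curve on $[-1,0]$ does not determine it on $(0,1]$. Access to the whole state need not help either. As in [ORSW23], the learner is not told the generator.

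**Corollary III.6 (No Extrapolation).** There is $\epsilon_0>0$ such that for every $N$ there are two linearly parameterised families satisfying (2) with the following property. No algorithm using $N$ copies of steady states, at adaptively chosen $x\in[-1,0]$, predicts a fixed one-qubit Pauli observable at $x=1$ within $\epsilon_0$ with probability $2/3$ for both families.

The range and the completely bounded norms of the local terms are bounded independently of $N$. The ancilla dimension grows with $N$.

## IV. The Constructions and Proof Outline

**Localising the parameter.** Up to error $e^{-\gamma T}$, an observable depends only on a region of volume $V\sim T^D$. Making $x$ complex in that region is harmless when $|\mathrm{Im}\,x|\lesssim1/V$. This gives order $1+D$.

**Gaining a square root.** Under Condition II.3, the first-order effect of $\mathrm{Im}\,x$ can be cancelled. What remains is of size $V|\mathrm{Im}\,x|^2$, so we may go out to $1/\sqrt V$. The two scales are the Heisenberg limit and the standard quantum limit of metrology.

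**Saturating the bounds.** In the parity chain, the Heisenberg evolution of $Z_j$ grows into a string of length $\ell$ with weight $e^{-O(\ell)}$. At zero field only the ends of the string are damped, so it responds to fields of size $\ell^{-1/2}$. With a reference state we can do better. A cube of side $\ell$ is activated with probability $e^{-O(\ell)}$ and runs a GHZ interferometer in time $O(\ell)$, which responds to fields of size $\ell^{-D}$.

**Superposing responses.** A static field shifts a response $m(h)$ to $m(h-y)$, and the magnetisation averages over the shifts. Both models have a response whose Fourier transform is positive and decays as slowly as Theorem III.1 allows. We can therefore deconvolve any Gevrey function by it.

## V. Relation to Other Work

**Analyticity from relaxation.** The argument in [RGvK24, Appendix B] deduces analyticity from convergence in time that is uniform along a real parameter interval. Theorem III.5 shows that this property does not suffice. Their definition of a phase requires relaxation throughout a ball of perturbations, which we do not verify for our examples.

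**Other failures of stability.** Perturbations can destroy rapid mixing [MRS+26], whereas our families mix uniformly in $x$. Rapidly relaxing systems can have infinite Markov length [NZH26], but that singularity concerns entropies, and the covariance matrix in that example is linear in the coupling. Shrinking radii of convergence were found numerically for boundary-driven chains [LP17].

**Classical precedents.** Rare large regions cause the Griffiths singularities of dilute magnets [Gri69], where they also slow the dynamics. Our characterisation resembles the theorem of Nacu and Peres [NP05]: an $f(p)$-coin can be made from a number of $p$-coins with exponential tails precisely when $f$ is analytic.

**Borrowed techniques.** Theorem III.1(a) uses the same localisation idea as [HC26]. Solving a Poisson equation to bound exponential moments is classical [GO02], and the last step of Proposition B.1 is the concentration argument of [DMTL21]. Interval parities are a standard tool for annihilating particles [MbA01]. Our interferometer runs GHZ spectroscopy [BIWH96] using an echo protocol [Cha82].

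## VI. Conclusions and Discussion

The dynamical and static notions of phase agree about transitions of finite order and disagree about transitions of infinite order. Uniform rapid mixing allows interpolation across a phase, but it does not allow extrapolation from one part to another. We leave three questions open.

**Higher dimensions.** Under Condition II.3 with $D\ge2$, decoupled chains realise all of $G^{3/2}$, while our upper bound is $G^{1+D/2}$. We do not know the optimal order.

**Translation invariance.** Theorem III.5 exhibits one singular point. Can a translation-invariant family satisfying Condition II.3 have an order parameter as in Corollary III.4?

**Periodic boundaries.** On a ring, the homogeneous parity chain conserves total parity at $h=0$. Does rapid mixing from every state on every torus force analyticity for translation-invariant families?

## References

- [BIWH96] J. Bollinger, W. Itano, D. Wineland, D. Heinzen. Optimal frequency measurements with maximally correlated states. *Phys. Rev. A* 54, R4649 (1996).
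- [Bru80] J. Bruna. An extension theorem of Whitney type for non quasi-analytic classes of functions. *J. London Math. Soc.* 22, 495 (1980).
- [Cha82] E. Chang. Echo algorithms: depth parallel operations on general graphs. *IEEE Trans. Softw. Eng.* 8, 391 (1982).
- [CLMPG15] T. Cubitt, A. Lucia, S. Michalakis, D. Pérez-García. Stability of local quantum dissipative systems. *Commun. Math. Phys.* 337, 1275 (2015).
- [CPG19] A. Coser, D. Pérez-García. Classification of phases for mixed states via fast dissipative evolution. *Quantum* 3, 174 (2019).
- [DMTL21] G. De Palma, M. Marvian, D. Trevisan, S. Lloyd. The quantum Wasserstein distance of order 1. *IEEE Trans. Inf. Theory* 67, 6627 (2021).
- [GO02] P. Glynn, D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Stat. Probab. Lett.* 56, 143 (2002).
- [Gri69] R. Griffiths. Nonanalytic behavior above the critical point in a random Ising ferromagnet. *Phys. Rev. Lett.* 23, 17 (1969).
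- [HC26] D. Harley, M. Christandl. Analogue quantum simulation with polylogarithmic interaction strengths by extrapolating within phases of matter. arXiv:2605.11285.
- [HKT+22] H.-Y. Huang, R. Kueng, G. Torlai, V. Albert, J. Preskill. Provably efficient machine learning for quantum many-body problems. *Science* 377 (2022).
- [LP17] H. Lemos, T. Prosen. Convergence radius of perturbative Lindblad driven non-equilibrium steady states. arXiv:1702.02913.
- [MbA01] T. Masser, D. ben-Avraham. Method of intervals for the study of diffusion-limited annihilation. *Phys. Rev. E* 63, 066108 (2001).
- [MBBC18] F. Minganti, A. Biella, N. Bartolo, C. Ciuti. Spectral theory of Liouvillians for dissipative phase transitions. *Phys. Rev. A* 98, 042118 (2018).
- [MRS+26] J. Montañà-López, B. Roos, S. Stengele, Á. Capel, R. Trivedi. Is rapid mixing stable? arXiv:2609.36016.
- [NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93 (2005).
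- [NVZ11] B. Nachtergaele, A. Vershynina, V. Zagrebnov. Lieb–Robinson bounds and existence of the thermodynamic limit for a class of irreversible quantum dynamics. *Contemp. Math.* 552, 161 (2011).
- [NZH26] A.-R. Negari, Y. Zou, T. Hsieh. Instability of Markov chains under infinitesimal coherent dissipation. arXiv:2610.18983.
- [ORSW23] E. Onorati, C. Rouzé, D. Stilck França, J. Watson. Provably efficient learning of phases of matter via dissipative evolutions. arXiv:2311.07506.
- [Ran95] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press (1995).
- [RGvK24] T. Rakovszky, S. Gopalakrishnan, C. von Keyserlingk. Defining stable phases of open quantum systems. *Phys. Rev. X* 14, 041031 (2024); arXiv:2308.15495.
- [Rod93] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces.* World Scientific (1993).

# Supplementary Material

## Appendix A. Notation and Toolbox

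The positive constants $c,C$ may change from line to line. An operator is $O(a)$ if its norm is at most $Ca$. We write $\hat F(\xi)=\int e^{-iu\xi}F(u)\,du$, and likewise for measures.

**Fact A.1 (Lieb–Robinson Bound [NVZ11, CLMPG15]).** Suppose two Lindbladians as in Definition II.1 have the same terms within distance $r$ of $A=\mathrm{supp}\,O$. Then
$$\|e^{t\mathcal L^*}(O)-e^{t\mathcal L'^*}(O)\|\le C|A|\,\|O\|\,e^{vt-r},$$
where $C$ and $v$ depend only on $D,r_0,J$.

**Fact A.2 (Gevrey Functions [Rod93, Bru80]).** Let $s>1$.

1. Every $G^s$ function on a compact interval extends to a compactly supported function in $G^s(\mathbb R)$.
2. If $F$ is supported in a fixed compact interval and $|F^{(k)}|\le MC^k(k!)^s$ for all $k$, then $|\hat F(\xi)|\le C'Me^{-c|\xi|^{1/s}}$.

**Lemma A.3.** Given $\gamma,K>0$, there is $\theta\in(0,1)$ with the following property. Let $F$ be holomorphic on $|z-x|<\varrho$. Suppose $|F|\le Me^{KT}$ on this disc and $|F|\le Me^{-\gamma T}$ on one of its radii. Then
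$$|F^{(k)}(x)|\le M\,k!\,(\theta\varrho)^{-k}e^{-\gamma T/2}.$$

*Proof.* Let $\chi(z)$ be the harmonic measure of the radius in the slit disc. The two-constants theorem [Ran95] gives $|F(z)|\le Me^{-\gamma T\chi(z)+KT(1-\chi(z))}$. The slit disc is simply connected, so $\chi(z)\to1$ as $z\to x$. By scale invariance, there is a fixed $\theta$ with $|F|\le Me^{-\gamma T/2}$ on $|z-x|\le\theta\varrho$. Now apply Cauchy's estimate. ∎

## Appendix B. Smoothness Within a Phase

By linearity it suffices to treat one local term $O$ with $\|O\|\le1$. Put
$$K_j(z)=-iH_j(z)-\tfrac12L_j(\bar z)^\dagger L_j(z).$$
Fix $x_0\in[-1,1]$ and an integer $T\ge1$, and let $V=T^D$. Call a term *near* if it is within distance $(v+\gamma)T$ of $\mathrm{supp}\,O$. There are $O(V)$ near terms. For all other terms, replace $K_j(z),L_j(z)$ by their values at $x_0$. Define
$$\mathcal G_{z',z}(Q)=\sum_j\Big(K_j(z')^\dagger Q+QK_j(z)+L_j(z')^\dagger QL_j(z)\Big),\qquad f_T(z)=\mathrm{tr}\big[\rho^*e^{T\mathcal G_{\bar z,z}}(O)\big].$$
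The function $f_T$ is holomorphic. For real $x$, the map $\mathcal G_{x,x}$ is a Heisenberg-picture Lindbladian with the same near terms as $\mathcal L(x)^*$. Fact A.1 and (1) give
$$|f_T(x)-f_O(x)|\le Ce^{-\gamma T}\qquad\text{on }[-1,1].\tag{B1}$$

**Proposition B.1.** Assume Condition II.3 and let $\rho^*$ be maximally mixed. Then $|f_T(z)|\le e^{CT}$ whenever $|z-x_0|\le cV^{-1/2}$.

We first deduce the theorem.

*Proof of Theorem III.1.* Suppose that at some $x\in[-1,1]$, for all $T$,
$$|f_T(z)|\le e^{CT}\qquad\text{whenever }|z-x|\le cT^{-\alpha}.\tag{B2}$$
Apply Lemma A.3 to $f_{T+1}-f_T$, using (B1) on a real radius. This gives
$$|f_1^{(k)}(x)|+\sum_{T\ge1}|(f_{T+1}-f_T)^{(k)}(x)|\le C^{k+1}k!\sum_{T\ge1}T^{\alpha k}e^{-\gamma T/2}\le C^{k+1}(k!)^{1+\alpha}.\tag{B3}$$

For (a), note that $e^{t\mathcal G_{x,x}}$ is a contraction and $\|\mathcal G_{\bar z,z}-\mathcal G_{x,x}\|\le CV|z-x|$. By the Dyson series, (B2) holds at every $x$ with $\alpha=D$. So the series $f_O=f_1+\sum_T(f_{T+1}-f_T)$ can be differentiated term by term, and (B3) gives the bound.

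For (b), Proposition B.1 gives (B2) at $x=x_0$ with $\alpha=D/2$. Then (B3) bounds $f_O^{(k)}(x_0)$, with constants independent of $x_0$. ∎

*Proof of Proposition B.1.* Write $\mathcal L=\mathcal L(x_0)$, $\beta=\mathrm{Im}\,z$, and $\langle\cdot\rangle$ for the normalised trace.

**Step 1: Reduction to a positive evolution.** By the Trotter formula, any map of the form $\mathcal G_{z,z}$ generates a completely positive semigroup. Use this for the block operators $K_j(\bar z)\oplus K_j(z)$ and $L_j(\bar z)\oplus L_j(z)$, and apply the semigroup to $\begin{pmatrix}I&O\\O^\dagger&I\end{pmatrix}\ge0$. Taking the normalised trace of each block gives
$$|f_T(z)|^2\le\Omega(z)\,\Omega(\bar z),\qquad\Omega(z)=\langle e^{T\mathcal G_{z,z}}(I)\rangle.\tag{B4}$$
The Hermitian operator $E_j(z)=K_j(z)^\dagger+K_j(z)+L_j(z)^\dagger L_j(z)$ vanishes for real $z$, and it vanishes identically unless $j$ is near. Taylor expansion at $x_0$ gives
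$$E_j(z)=\beta W_j+O(1/V),$$
where $W_j$ is local, Hermitian, $O(1)$ and independent of $z$. Let $w_j=\mathrm{tr}[\rho_\infty(x_0)W_j]$. Let $W$ and $w$ be the sums of $W_j$ and $w_j$ over near terms.

**Step 2: A Poisson equation.** Put $W_j(t)=e^{t\mathcal L^*}(W_j)-w_j$. Let $\Pi_{j,r}$ be the normalised partial trace outside the ball of radius $r$ around a site of term $j$, with $\Pi_{j,-1}=0$. Condition II.3 and Fact A.1 give
$$\|W_j(t)-\Pi_{j,r}W_j(t)\|\le C\min(e^{-\gamma t},e^{vt-r})\le Ce^{-c(t+r)}.$$
Hence $W_{j,r}(t)=(\Pi_{j,r}-\Pi_{j,r-1})W_j(t)$ is $O(e^{-c(t+r)})$. Define
$$G_t=\sum_{j\text{ near}}\ \sum_{0\le r\le T^{1/6}}\int_0^tW_{j,r}(t')\,dt'.$$
Without the cutoff on $r$ we would have $\dot G_t=\mathcal L^*(G_t)+W-w$ exactly. The omitted terms contribute $O(V\sum_{r>T^{1/6}}r^De^{-cr})=O(1)$. Therefore
$$W+\mathcal L^*(G_t)-\dot G_t=w+O(1).\tag{B5}$$

Write $G=G_t=\sum_XG_X$ as a sum of terms with supports $X$. These supports cover $O(V)$ sites, and each has size at most $S_*=CV^{1/6}$. Also
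$$\sup_u\sum_{X\ni u}|X|\,\|G_X\|\le C,\qquad\sum_X|X|\,\|\dot G_X\|\le CV.$$
Let $Q$ be supported on $B$, with $|B|\le S_*$. In a nested commutator, each new term must meet the support accumulated so far. Thus
$$\|\mathrm{ad}_GQ\|\le C|B|\|Q\|,\qquad\|\mathrm{ad}_G^2Q\|\le C|B|^2\|Q\|,\qquad\|\mathrm{ad}_G^kQ\|\le k!\,(CS_*)^k\|Q\|.$$
For $|u|\le|\beta|$, a small enough $c$ ensures $CS_*|u|\le\frac12V^{-1/3}$. Summing the commutator series gives
$$e^{uG}Qe^{-uG}=Q+u[G,Q]+O(1/V)\quad\text{for }Q\in\{K_j(z),L_j(z)\},\tag{B6}$$
$$e^{uG}\dot Ge^{-uG}=\dot G+O(V^{1/2}).\tag{B7}$$

**Step 3: The Lyapunov function.** Let $P_t=e^{\beta G_t}$ and $\tilde Q=P_t^{1/2}QP_t^{-1/2}$. Then
$$P_t^{-1/2}\,\mathcal G_{z,z}(P_t)\,P_t^{-1/2}=\sum_j\big(\tilde K_j^\dagger+\tilde K_j+\tilde L_j^\dagger\tilde L_j\big).$$
Only $O(V)$ summands are nonzero. By (B6), the $j$-th equals
$$E_j(z)+\tfrac\beta2\Big([G,K_j]^\dagger+[G,K_j]+[G,L_j]^\dagger L_j+L_j^\dagger[G,L_j]\Big)+O(1/V).$$
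Replacing $z$ by $x_0$ in the bracket changes this by $O(|\beta||z-x_0|)=O(1/V)$. At $x_0$ the bracket is
$$2i[H_j,G]+2L_j^\dagger GL_j-\{L_j^\dagger L_j,G\},$$
which is twice the $j$-th term of $\mathcal L^*(G)$. So the whole sum is $\beta(W+\mathcal L^*(G))+O(1)$. Next, by (B7),
$$P_t^{-1/2}\dot P_tP_t^{-1/2}=\beta\int_{-1/2}^{1/2}e^{u\beta G}\dot Ge^{-u\beta G}\,du=\beta\dot G+O(1).$$
Combining these with (B5) gives
$$\mathcal G_{z,z}(P_t)-\dot P_t\le(\beta w+C)P_t.$$
It follows that $t\mapsto e^{(\beta w+C)t}e^{(T-t)\mathcal G_{z,z}}(P_t)$ is nondecreasing in the operator order. Since $P_0=I$,
$$\Omega(z)\le e^{(\beta w+C)T}\langle e^{\beta G_T}\rangle.$$

**Step 4: Concentration.** Order the $O(V)$ sites on which $G_T$ acts. Let $G^{(i)}$ be its normalised partial trace over the first $i$ of them. The difference $\Delta_i=G^{(i-1)}-G^{(i)}$ is $O(1)$ and has zero partial trace on site $i$. By the Golden–Thompson inequality,
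$$\langle e^{\beta G^{(i-1)}}\rangle\le\langle e^{\beta G^{(i)}}e^{\beta\Delta_i}\rangle\le(1+C\beta^2)\langle e^{\beta G^{(i)}}\rangle.$$
Iterating gives $\Omega(z)\le\exp\big(\beta(wT+\langle G_T\rangle)+CT\big)$. The coefficient of $\beta$ does not depend on $z$, so this term cancels in (B4). ∎

## Appendix C. Superposing Response Curves

Ordinary deconvolution would require unbounded static fields. The next lemma shows that bounded ones suffice.

**Lemma C.1.** Let $s>1$ and $m(u)=\int e^{iu\xi}p(\xi)\,d\xi$, where $p$ is even, bounded and integrable, and $p(\xi)\ge ce^{-b|\xi|^{1/s}}$. Assume one of the following.

- (i) $p$ is Lipschitz, $|p'|\le Cp$, and $p(\xi)\le Ce^{b|\eta|^{1/s}}p(\xi-\eta)$ for all $\xi,\eta$.
- (ii) $m$ extends holomorphically to $|\mathrm{Re}\,u|>C$, with $|m(u)|\le C'|\mathrm{Re}\,u|^{-2}$.

Then for every $f\in G^s[-1,1]$ there are $g,y_*>0$ and a real $a\in L^2[-y_*,y_*]$ such that
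$$f(x)=\int_{-y_*}^{y_*}a(y)\,m(gx-y)\,dy\qquad\text{on }[-1,1].$$

*Proof.* Extend $f$ by Fact A.2 and put $F(u)=f(u/g)$. Then $|\hat F(\xi)|\le Cge^{-c|g\xi|^{1/s}}$. Fix $g$ so large that $\hat F/p\in L^2$.

Let $\mu$ be a finite real measure on $[-g,g]$. Plancherel gives $\|m*\mu\|_2=\sqrt{2\pi}\|p\hat\mu\|_2$. By Cauchy–Schwarz, every smooth compactly supported $\varphi$ satisfies
$$\Big|\int\varphi\,d\mu\Big|\le\|\hat\varphi/p\|_2\,\|m*\mu\|_2.\tag{C1}$$
We claim that, with $C_1$ independent of $\mu$,
$$\|y\,(m*\mu)(y)\|_2\le C_1\|m*\mu\|_2.\tag{C2}$$
Fix $1<s'<s$ and a compactly supported $\psi\in G^{s'}$ equal to $1$ on $[-g,g]$.

In case (i), the left side of (C2) is $\sqrt{2\pi}\|(p\hat\mu)'\|_2\le C\|p\hat\mu\|_2+C\|p\hat\mu'\|_2$. Since $u\mu=(u\psi)\mu$, we have $\hat\mu'=\phi*\hat\mu$ for a fixed $\phi$ with $|\phi(\eta)|\le Ce^{-c|\eta|^{1/s'}}$. Hence
$$p|\hat\mu'|\le C\big(e^{b|\cdot|^{1/s}}|\phi|\big)*\big(p|\hat\mu|\big).$$
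The first factor is integrable, so Young's inequality gives (C2).

In case (ii), take $\varphi(u)=\psi(u)m(y-u)$ with $|y|$ large. Cauchy's estimates and Fact A.2 give $|\hat\varphi(\xi)|\le Cy^{-2}e^{-c|\xi|^{1/s'}}$. Then (C1) yields $|m*\mu(y)|\le Cy^{-2}\|m*\mu\|_2$ for large $|y|$, which implies (C2).

Let $y_*=2C_1$. By (C2), $\|m*\mu\|_2\le2\|m*\mu\|_{L^2[-y_*,y_*]}$. By (C1) with $\varphi=F$, the assignment
$$(m*\mu)\big|_{[-y_*,y_*]}\longmapsto\int F\,d\mu$$
is a well-defined bounded linear functional on a subspace of $L^2[-y_*,y_*]$. Let $a$ represent it. Taking $\mu=\delta_{gx}$ and using that $m$ is even proves the lemma. ∎

We use the lemma in the following form. Draw $y$ with density $|a|/\|a\|_1$ and set $\sigma=\mathrm{sign}\,a(y)$. Then
$$\mathbb E[\sigma\,m(gx-y)]=f(x)/\|a\|_1.\tag{C3}$$

## Appendix D. The Parity Chain

We realise (3) with independent Poisson clocks of rate one. When clock $j$ rings, we apply $\Phi_j$. Between its updates, each qubit rotates in its own field.

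### 1. Rapid Mixing

**Lemma D.1.** For all real fields and all states $\rho,\rho'$,
$$\|\mathrm{tr}_{A^c}\,e^{t\mathcal L}(\rho-\rho')\|_1\le6|A|e^{-t/2}.$$

*Proof.* Except with probability $|A|e^{-t}$, every qubit of $A$ is updated before time $t$. Condition on such clock times.

Until its first update a qubit only rotates, so we may perform all first measurements at time zero, in rotated bases. Qubits that are never updated lie outside $A$ and may be measured too. The evolution is then described by a classical record $\zeta\in\{\pm1\}^n$. Just before each later measurement of qubit $j$, the entry $\zeta_j$ flips independently with probability $\sin^2(h_j\tau/2)$, where $\tau$ is the time since its preparation. The final state on $A$ is determined by the clocks and $\zeta|_A$.

Let $q_j=\zeta_1\cdots\zeta_j$ and $q_0=1$. Update $j$ replaces $q_j$ by $\epsilon q_{j-1}$ and leaves every other $q_i$ unchanged. We generate $\epsilon$ as a fair sign with probability $\frac12$, and as $\mathrm{sign}\,\lambda_j$ otherwise.

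Couple two records using the same clocks and flips. When $\epsilon$ is fair, give both the same new value of $q_j$. Flips preserve the set of $j$ at which the $q_j$ disagree. Traced backwards in time, a possible disagreement moves left at rate $\frac12$ and is ruled out at rate $\frac12$. So each $q_j$ disagrees at time $t$ with probability at most $e^{-t/2}$, whatever the initial records.

Since $\zeta|_A$ is determined by at most $2|A|$ of the $q_j$, the norm is at most $2(|A|e^{-t}+2|A|e^{-t/2})$. ∎

The steady state is therefore unique, and (2) holds.

### 2. The Response Curve

Evolve $Z_j$ backwards through the clock rings. The map $\Phi_i^*$ annihilates Pauli strings with an $X$ or $Y$ on the updated sites, and
$$\Phi_i^*(Z_i)=\lambda_i,\qquad\Phi_i^*(Z_{i+1})=\lambda_iZ_iZ_{i+1},\qquad\Phi_i^*(Z_iZ_{i+1})=Z_iZ_{i+1}.$$
The observable is thus always a multiple of a product of rotated $Z$'s on an interval $[l,r]$, which we call the *string*. A ring of clock $l-1$ adds a site on the left, and a ring of clock $r$ removes one on the right. Each such *move* contributes a factor $\lambda_i$. The string almost surely becomes empty.

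The updates involving a site cut its time in the string into *segments*. A segment of duration $\tau$ at site $i$ contributes $\cos(h_i\tau)$. Hence
$$\mathrm{tr}[Z_j\rho_\infty]=\mathbb E\Big[\prod_{\text{moves}}\lambda_i\prod_{\text{segments}}\cos(h_i\tau)\Big].\tag{D1}$$

Define $m(h)$ by the right side of (D1) on the infinite line, with $h_i=h$ and $\lambda_i=\frac12$. There the length of the string is a simple random walk from $1$ to $0$, so the number of moves is odd. Histories with more than $r$ moves have weight at most $2^{-r}$. So if $j>r$ and $(h_i,\lambda_i)=(h,\sigma/2)$ on $[j-r,j]$, then
$$|\mathrm{tr}[Z_j\rho_\infty]-\sigma m(h)|\le2^{1-r}.\tag{D2}$$

**Lemma D.2.** The function $m$ satisfies the hypotheses of Lemma C.1, case (i), with $s=3/2$.

*Proof.* **Renewal structure.** Call a move made at length one a *renewal*. All current segments end at a renewal. The first renewal occurs after an exponential time of rate two. This contributes
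$$\frac4{4+h^2}=\hat\kappa(h),\qquad\kappa(\xi)=e^{-2|\xi|}.$$
At a renewal the string vanishes with probability $\frac12$. Otherwise it grows to two sites and begins an independent *excursion*, which ends at the next renewal.

Let $M$ count the moves of an excursion, including the opening move but not the closing one. Let $\tau_1,\dots,\tau_R$ be its segment durations. Put $\Xi=\sum_i\epsilon_i\tau_i$ with independent fair signs, so that averaging $e^{ih\Xi}$ over the signs gives $\prod_i\cos(h\tau_i)$. Let $\nu=\frac12\mathbb E[2^{-M}\delta_\Xi]$, an even positive measure of mass at most $\frac14$. Summing over the number of excursions gives $m=\hat p$, with
$$p=\tfrac14\,\kappa*\sum_{k\ge0}\nu^{*k}=\tfrac14\kappa+\nu*p.$$
So $p$ is positive, even, bounded and integrable. It inherits the bound $p(\xi')\ge e^{-2|\xi-\xi'|}p(\xi)$ from $\kappa$. This shows that $p$ is Lipschitz with $|p'|\le2p$, and that
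$$p(\xi)\ge\int p(\xi-u)\,\nu(du)\ge p(\xi-\eta)\,(\kappa*\nu)(\eta).$$
Both remaining hypotheses now follow from
$$(\kappa*\nu)(\eta)=\tfrac12\mathbb E\big[2^{-M}e^{-2|\eta-\Xi|}\big]\ge ce^{-b|\eta|^{2/3}}.\tag{D3}$$

**Proof of (D3).** Let $\ell=\lceil|\eta|^{2/3}\rceil+2$. Consider the event that the lengths are $2,3,\dots,\ell,\ell-1,\dots,1$, each held for a time in $[1,2]$. It has probability at least $e^{-C\ell}$. On it, $M=2\ell-2$, and the space-time area $S=\sum_i\tau_i$ satisfies
$$|\eta|\le\ell^2-1\le S\le2\ell^2.$$

Condition on such a motion of the endpoints, which fixes $S$. The clocks on bonds inside the string are still independent Poisson processes. Each ring starts at most two segments, so $\mathbb ER\le2S+2M\le C\ell^2$.

Except during the last holding time, every site of the string belongs to an interior bond. So at any point of the swept region, the time left in the current segment has mean at most $3$. The sum $\sum_i\tau_i^2$ is twice the integral of this remaining time over the region. Hence $\mathbb E\sum_i\tau_i^2\le6S$.

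Now condition on the $\tau_i$ too, and tilt each sign to have mean $\theta=\eta/S$. The relative entropy of the tilt is at most $R\theta^2$. Under it, $\Xi$ has mean $\eta$ and variance at most $\sum_i\tau_i^2$. Changing measure and applying Jensen's inequality gives
$$\mathbb E_{\text{signs}}\,e^{-2|\eta-\Xi|}\ge\exp\Big(-R\theta^2-2\big(\textstyle\sum_i\tau_i^2\big)^{1/2}\Big).$$
Average over the interior clocks and apply Jensen again. Since $\eta^2\le\ell^3$, the result is at least $\exp(-C\eta^2/\ell^2-C\ell)\ge e^{-C\ell}$. Multiplying by $2^{-M}$ and by the probability of the event proves (D3). ∎

### 3. Proofs of the Theorems

*Proof of Theorem III.5.* Mixing is Lemma D.1, and (D2) shows that the magnetisation converges to $m$. Theorem III.1(b) gives smoothness and the upper bound, since $((2k)!)^{3/2}\le C^k(3k)!$.

If a positive measure has a smooth Fourier transform, its even moments are given by the derivatives at zero. So Lemma D.2 gives
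$$|m^{(2k)}(0)|=\int\xi^{2k}p(\xi)\,d\xi\ge c\,b^{-3k}\,\Gamma(3k+\tfrac32),$$
which is the lower bound. ∎

*Proof of Theorem III.3.* Apply Lemmas D.2 and C.1, and draw independent pairs $(y_k,\sigma_k)$ as in (C3). Divide the half-line into consecutive stretches of lengths $1,2,3,\dots$. On stretch $k$, set $h_j=gx-y_k$ and $\lambda_j=\sigma_k/2$. These couplings are bounded, and Lemma D.1 gives (2).

By (D2), the total magnetisation of a complete stretch is $k\sigma_km(gx-y_k)+O(1)$. If $K$ stretches fit into $[1,n]$, then
$$M_n(x)=\frac{\sum_{k\le K}k\,\sigma_k\,m(gx-y_k)}{\sum_{k\le K}k}+O(n^{-1/2}).$$
By the strong law of large numbers and summation by parts, this almost surely converges to $f(x)/\|a\|_1$ at every rational $x$. Fix one such realisation. The $M_n$ are uniformly Lipschitz by Theorem III.1, so the convergence is uniform. ∎

## Appendix E. Steady State Phases in Any Dimension

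### 1. An Interferometer on a Cube

Each site has a primary qubit. Its ancilla consists of a *probe* qubit and a classical control in $\{*,0,1,2,3\}$.

Take a cube of side $\ell$ with a label $(y,\sigma)$, and call its lowest corner the root. The parent of any other site is obtained by lowering its first non-minimal coordinate. This defines a tree in which each site has at most $D$ children, and each path from the root has at most $D\ell$ sites.

In $\omega_0$ all probes are $|0\rangle$, the root has control $*$, and all other controls are $0$. Each probe has Hamiltonian $(gx-y)|1\rangle\langle1|$. Primary qubits other than the root's are depolarised at rate one. Each of the following transitions occurs at rate one when its condition holds.

| Site | Control | Condition | Action |
|---|---|---|---|
| root | leaves $*$ | none | With probability $e^{-5D\ell}$, set the control to $1$ and the probe to $\vert+\rangle$. Otherwise set the control to $0$ and depolarise the primary qubit. |
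| non-root | $0\to1$ | parent is $1$ | CNOT from the parent's probe |
| any | $1\to2$ | all children are $2$ | none |
| any | $2\to3$ | is the root, or parent is $3$ | none |
| non-root | $3\to0$ | all children are $0$ | CNOT from the parent's probe |
| root | $3\to0$ | all children are $0$ | Measure $X$ on the probe and reset it. Prepare the primary qubit with $Z$-value $\sigma$ times the outcome. |

For $\ell=1$, activation sets the control directly to $3$.

After activation, the sites with nonzero control form a subtree, and their probes share a GHZ state. A first round trip through the tree spreads this state over the cube. The root then waits for its transition $2\to3$. A second round trip gathers the state back. At the end every control and probe is $0$, which defines $\omega_1$.

Let $\Xi_\ell$ be the time integral of the number of sites in the GHZ state. The accumulated phase is $(gx-y)\Xi_\ell$, so the root's final magnetisation is
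$$e^{-5D\ell}\,\sigma\,\mathbb E\cos\big((gx-y)\Xi_\ell\big).\tag{E1}$$

**Lemma E.1.** Any tiling by such cubes satisfies (2). This remains true if cubes are cut by the upper faces of $\Lambda$, with missing children ignored.

*Proof.* The controls form a classical Markov chain that does not depend on the fields. Let $\mathcal T$ be the duration of an activated run. It is a maximum, over at most $\ell^{2D}$ pairs of leaves, of sums of at most $4D\ell$ independent exponential times of rate one. Hence
$$\mathbb Ee^{\mathcal T/2}\le\ell^{2D}2^{4D\ell}\le e^{5D\ell}.\tag{E2}$$
Including the initial wait and the activation probability, the finishing time $\mathcal T'$ satisfies $\mathbb Ee^{\mathcal T'/2}\le4$. So a cube is unfinished at time $t$ with probability at most $4e^{-t/2}$. A non-root primary qubit is not yet depolarised with probability $e^{-t}$.

If neither happens at any site of $A$, the state on $A$ is already final. The final state does not depend on $\rho$, and a union bound gives (2). ∎

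Define
$$m_D(u)=\sum_{\ell\ge1}\pi_\ell\,\mathbb E\cos(u\Xi_\ell),\qquad\pi_\ell=2^{-\ell-1}\ell^{1-D}e^{-5D\ell}.$$

**Lemma E.2.** The function $m_D$ satisfies the hypotheses of Lemma C.1, case (ii), with $s=1+D$.

*Proof.* The variable $\Xi_1$ is exponential of rate one. For $\ell\ge2$, write $\Xi_\ell=\ell^D\tau+\Xi'$, where $\tau$ is the root's wait in state $2$. The variable $\Xi'$ is independent of $\tau$ and at most $\ell^D\mathcal T$. So each $\Xi_\ell$ has a density $p_\ell\le1$, and $p(\xi)=\frac12\sum_\ell\pi_\ell\,p_\ell(|\xi|)$.

By (E2), $\mathcal T\le12D\ell$ with probability at least $\frac12$. Therefore
$$p_\ell(\xi)\ge\tfrac12\ell^{-D}e^{-\xi/\ell^D}\qquad\text{for }\xi\ge12D\ell^{D+1}.$$
Use $\ell=\lfloor(\xi/12D)^{1/(D+1)}\rfloor$ for large $\xi$, and $\ell=1$ otherwise. This gives $p(\xi)\ge ce^{-b|\xi|^{1/(D+1)}}$.

For (ii), condition on the order of the transitions. Suppose the $k$-th configuration has $r_k$ enabled transitions and $n_k\ge1$ sites in the GHZ state. The holding times are independent exponentials, so the conditional mean of $e^{\pm iu\Xi_\ell}$ is
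$$\prod_k\frac{r_k}{r_k\mp iun_k}.$$
An enabled site is in the GHZ state or is a child of such a site, so $r_k\le(D+1)n_k$. Each factor thus has modulus at most $(D+1)/|\mathrm{Re}\,u|$. For $\ell\ge2$ there are at least two factors, and $\mathbb E\cos(u\Xi_1)=1/(1+u^2)$. Summing over $\ell$ proves (ii) on $|\mathrm{Re}\,u|>D+1$. ∎

### 2. Proofs of the Remaining Results

*Proof of Theorem III.2.* Apply Lemmas E.2 and C.1. Divide the positive orthant into slabs perpendicular to the first axis, with independent thicknesses $\ell_k$ of law $\Pr[\ell_k=\ell]=2^{-\ell}$. Tile slab $k$ by cubes of side $\ell_k$. Give them a common label $(y_k,\sigma_k)$, drawn independently as in (C3). Lemma E.1 gives (2).

Suppose $K$ complete slabs fit into $\Lambda$. Slab $k$ contains $(L/\ell_k)^{D-1}$ complete cubes, up to a boundary correction $O(L^{D-2})$ that is uniform in $\ell_k$. So by (E1),
$$M_n(x)=\frac1L\sum_{k\le K}\ell_k^{1-D}e^{-5D\ell_k}\,\sigma_k\,\mathbb E\cos\big((gx-y_k)\Xi_{\ell_k}\big)+O(1/L).$$
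Almost surely $K/L\to\frac12$. By the strong law, at every rational $x$,
$$M_n(x)\to\mathbb E[\sigma\,m_D(gx-y)]=f(x)/\|a\|_1.$$
Fix such a realisation. Uniform convergence follows from Theorem III.1, as before. ∎

*Proof of Corollary III.6.* Take $f\in G^{1+D}$ vanishing on $[-1,0]$ with $f(1)=1$, and apply (C3) to $m_D$. Put $c=1/\|a\|_1$ and $\epsilon_0=c/2$.

Use a single root, at the lowest corner of $\Lambda$, and add a classical label register to every ancilla. On leaving $*$, the root activates with side length $\ell\le L$ with probability $\pi_\ell$. It also draws $(y,\sigma)$ from a finitely supported approximation to the law in (C3). The label $(\ell,y,\sigma)$ is copied in each transition $0\to1$ and erased in each transition $3\to0$. It sets the static field and restricts the run to $\{1,\dots,\ell\}^D$.

Each transition applies a local channel conditioned on classical registers. Its generator therefore has completely bounded norm at most two, however many labels there are. The fields are bounded by $g+y_*$. Since $\sum_\ell\pi_\ell e^{5D\ell}\le1$, the proof of Lemma E.1 gives (2).

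In the steady state, all primary qubits except the root are maximally mixed. Given $\delta>0$, take $L$ large and the approximation fine. The root is then diagonal, with magnetisation within $\delta$ of $cf(x)$ for all $x\in[-1,1]$.

Obtain the second family by reversing $\sigma$, and choose $\delta<\min(c/2,\,1/(10N))$. For $x\le0$, the two steady states have trace distance at most $\delta$. Replacing the copies one at a time shows that the output distributions of any $N$-copy algorithm differ by at most $1/10$ in total variation. At $x=1$, one root magnetisation exceeds $\epsilon_0$ and the other is below $-\epsilon_0$. Success with probability $2/3$ for both families would require total variation at least $1/3$. ∎
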